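\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{mydef}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Reflection and sign recovery]
{A reflection principle and sign recovery for the fractional Ornstein--Uhlenbeck process of the second kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
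Let $X$ be the fractional Ornstein--Uhlenbeck process of the second kind on $[0,T]$, with Hurst parameter $H\in(0,1)$, drift $\theta>0$ and $X_0=0$. The least squares estimator of $\theta$ uses only $|X|$, and we ask what is lost with the signs. We prove that $X$ can be reflected at a suitable randomized zero in $(0,T)$, without changing its law, if and only if $H<\sqrt2-\frac12=0.9142\ldots$ In this range $|X|$ does not determine $X$ up to sign, and it is not sufficient for $\theta$ unless $H=\frac12$. For $H\ge0.94$ we prove that $|X|$ determines the whole path up to one global sign. The results on paths also hold for fractional Brownian motion and for every process with an equivalent law. Sign recovery for $\sqrt2-\frac12\le H<0.94$ is left open.
\end{abstract}

\maketitle

\section{Introduction}
Let $B=\{B_t\}_{t\in\R}$ be a two-sided fractional Brownian motion with Hurst parameter $H\in(0,1)$, normalized by $B_0=0$ and $\E(B_t-B_s)^2=|t-s|^{2H}$. Put $Y_t=\int_0^te^{-s}\,\ud B_{a_s}$, where $a_s=He^{s/H}$. Following Kaarakka and Salminen \cite{ks}, we call the solution of
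\begin{equation}\label{langevin}
\ud X_t=-\theta X_t\,\ud t+\ud Y_t,\qquad X_0=0,\quad\theta>0,
\end{equation}
the fractional Ornstein--Uhlenbeck process of the second kind ($\mathrm{fOU}_2$).

Azmoodeh and Morlanes \cite{am} proved, for $H>\frac12$ and $\theta>1$, that the least squares estimator of Hu and Nualart \cite{hn} is consistent and asymptotically normal in this model. By their Lemma 3.3, it depends on the path only through $X_T^2$ and $\int_0^TX_t^2\,\ud t$. The moment estimator of \cite{av} also discards the sign of $X$. For Brownian noise this is harmless. The reflection principle shows that the signs cannot be recovered from $|X|$, and Girsanov's formula shows that they carry no further information on $\theta$. For $H\ne\frac12$ the signs of different excursions interact, and two questions arise. Does any reflection principle survive? Can the signs be read from $|X|$, although the zero set has positive dimension and the path is nowhere differentiable?

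We answer the first question completely. An exact reflection principle, at a randomized time, holds if and only if
\[
H<H_*:=\sqrt2-\tfrac12 .
\]
Consequently the answer to the second question is negative for $H<H_*$. We prove that it is positive for $H\ge0.94$. In both ranges we also decide whether $|X|$ is sufficient for $\theta$.

We know of no earlier answer to either question for $H\neq\frac12$, even for $B$ itself. The dependence between increments of $B$ on disjoint deterministic intervals was studied by Norros and Saksman \cite{ns} and Picard \cite{pi}. Davis and Monroe \cite{dm} showed that a singular drift can be hidden in Brownian motion by starting it at a random time. Our existence proof uses a truncated second moment, as in Berestycki's treatment of multiplicative chaos \cite{be}. The converse results use the Bhattacharyya union bound of coding theory; compare the cycle codes of \cite{dz}.

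The key point is that the probability of confusing a Gaussian path with its reflection is governed by the mutual information between the two sides of the reflection point. In logarithmic time these two sides are a pair of stationary $\mathrm{fOU}_2$ processes, and they share $\frac12(H-\frac12)^2$ units of information per unit time. This rate equals the dimension $1-H$ of the zero set exactly at $H_*$.

Section \ref{prel} collects facts on $\mathrm{fOU}_2$ and on Gaussian information. The theorems are stated and proved in Section \ref{main}. The appendix contains the spectral computations and a sampling estimate.

\section{Preliminaries}\label{prel}
We write $\mathsf P$ for the law of $B$ on $C[0,T]$ or on $C[0,\infty)$, and put
\[
\beta=\tfrac12(H-\tfrac12)^2,\qquad \gamma=H+\beta=\tfrac12(H+\tfrac12)^2,\qquad c_H=\Gamma(2H+1)\sin\pi H .
\]
Thus $\gamma<1$ if and only if $H<H_*$. Constants $C$ and $O(1)$ may depend on $H$ and on fixed time intervals.

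\subsection{Fractional Ornstein--Uhlenbeck processes}
The Lamperti transforms $U^\pm_u=\pm e^{-Hu}B_{\pm e^u}$, $u\in\R$, are jointly stationary. Up to a change of units, each is the stationary $\mathrm{fOU}_2$ with $\theta=1$. Let $\cH_\pm$ be the Gaussian spaces they span. The next two propositions are essentially known, see \cite{np} for the first and \cite{bn,vz} for the second. Proofs are included in the appendix.

\begin{propo}\label{spectral}
The covariance of $U^\pm$ has Fourier transform
\[
f(\lambda)=\frac{c_H}{\pi}\,\frac{|\Gamma(1-H+i\lambda)|^2\cosh\pi\lambda}{H^2+\lambda^2}.
\]
For $H>\frac12$ the cross-covariance has Fourier transform $\varrho f$, where $\varrho(\lambda)=|\cos\pi H|/\cosh\pi\lambda$. In particular, correlations between $\cH_-$ and $\cH_+$ are then at most $|\cos\pi H|$.
\end{propo}

\begin{propo}\label{equiv}
For all $H\in(0,1)$ and $\theta,T>0$, the laws on $C[0,T]$ of $Y$ and of the solution of \eqref{langevin} are equivalent to $\mathsf P$.
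\end{propo}

Put $\kappa_H=\Gamma(\frac32-H)/(\Gamma(H+\frac12)\Gamma(2-2H))$. The Mandelbrot--Van Ness representation gives the first of the bounds
\begin{equation}\label{lnd}
\begin{aligned}
\Var(B_t\mid B_s,\ s\le0)&\ge\kappa_Ht^{2H}&&(t>0),\\
\Var(B_t\mid B_s,\ s\notin(0,1))&\ge\kappa_Ht^{2H}(1-t)^{2H}&&(0<t<1).
\end{aligned}
\end{equation}
The second follows from the first because $\{|t|^{2H}B_{1/t}\}$ has the law of $B$.

\subsection{Gaussian information and Toeplitz determinants}
We write $I(\cdot\,;\cdot)$ and $I(\cdot\,;\cdot\mid\cdot)$ for mutual information and its conditional version, and $D(\cdot\|\cdot)$ for relative entropy. For Gaussian spaces, mutual information is the supremum over finite-dimensional subspaces.

Let $(y,z)$ be a nondegenerate centered Gaussian vector with density $p$, precision matrix $A$, and canonical correlations $\rho_i$ between $y$ and $z$. Let $A_y,A_z$ be the diagonal blocks of $A$, and let $S(y,z)=(-y,z)$. In canonical coordinates all matrices split into blocks of size at most two, and one reads off the following facts. First,
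\begin{equation}\label{info}
I:=I(y;z)=-\frac12\sum_i\log(1-\rho_i^2)=\frac12\log\frac{\det A_y\det A_z}{\det A}.
\end{equation}
Second, $\mu=e^{I}\sqrt{p\cdot(p\circ S)}$ is the centered Gaussian density with precision $\frac12(A+SAS)\ge\frac12A$. We call it the \emph{cut law}. It is $S$-invariant and
\begin{equation}\label{cut}
D(\mu\|p)=I .
\end{equation}
Third, under $\mu$ the variable $\frac12\log(p\circ S/p)$ has the law of $\sum_i\rho_i\xi_i\xi_i'$, with independent standard normals $\xi_i,\xi_i'$. Hence
\begin{equation}\label{bhat}
\int_{\{p\circ S\ge p\}}p\ \le\ e^{-I}\,\E\exp\Big(-\Big|\sum_i\rho_i\xi_i\xi_i'\Big|\Big)\ \le\ e^{-I}.
\end{equation}

We also need the following case of the Fisher--Hartwig asymptotics.

\begin{propo}[Widom \cite{wi}]\label{widom}
Let $\alpha>-\frac12$, and let $b$ be a positive function on the circle with H\"older continuous derivative. The $n\times n$ Toeplitz determinant with symbol $|1-e^{i\lambda}|^{2\alpha}b(\lambda)$ is asymptotic to $c\,G^nn^{\alpha^2}$, for some $c,G>0$.
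\end{propo}

\section{Main Results}\label{main}
For a continuous path $\omega$ with $\omega(t)=0$, let $\cR_t\omega$ equal $-\omega$ up to time $t$ and $\omega$ afterwards. For symmetric laws one may equally well reflect the part after $t$.

In the first two theorems, $X$ is any continuous process on $[0,T]$ whose law is equivalent to $\mathsf P$. This covers $B$ and, by Proposition \ref{equiv}, the solution of \eqref{langevin}. Random times may be defined on an extension of the probability space, and need not be stopping times.

\begin{thm}[Reflection principle]\label{reflection}
\leavevmode
\begin{enumerate}
\item[(i)] If $0<H<\sqrt2-\frac12$, there is a random time $\tau$ such that $0<\tau<T$ and $X_\tau=0$ almost surely, and $\cR_\tau X\stackrel{\rm law}{=}X$.
\item[(ii)] Let $\sqrt2-\frac12\le H<1$. If $\tau\in[0,T]$ is a random time with $X_\tau=0$, and the law of $\cR_\tau X$ is absolutely continuous with respect to that of $X$, then $\PP(0<\tau<T)=0$.
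\end{enumerate}
\end{thm}

Part (ii) does not by itself show that $|X|$ determines $X$, since two paths with the same modulus may differ by infinitely many reflections. The next theorem deals with arbitrary sign patterns.

\begin{thm}[Sign recovery]\label{recovery}
\leavevmode
\begin{enumerate}
\item[(i)] If $0<H<\sqrt2-\frac12$, then $\PP(F(|X|)\in\{X,-X\})\le\frac12$ for every measurable map $F:C[0,T]\to C[0,T]$.
\item[(ii)] If $0.94\le H<1$, there is a measurable map $F$, depending only on $H$ and $T$, such that $F(|X|)\in\{X,-X\}$ almost surely.
\end{enumerate}
\end{thm}

\begin{thm}[Sufficiency]\label{suff}
In the model \eqref{langevin}, observed on $[0,T]$ with $H$ known, the path $|X|$ is sufficient for $\theta\in(0,\infty)$ if $H=\frac12$ or $H\ge0.94$. It is not sufficient if $H<\sqrt2-\frac12$ and $H\ne\frac12$.
\end{thm}

\begin{rmk}
We expect Theorem \ref{recovery}(ii) to hold for every $H>H_*$, but we have not proved this. The number $0.94$ comes from the estimate in Lemma \ref{sampling}, which uses numerical upper bounds for eight one-dimensional integrals.
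\end{rmk}

We begin with two lemmas on $B$ at integer times. Let $D_n$ be the determinant of the covariance matrix of $n$ consecutive unit increments, with $D_0=1$.

\begin{lemma}\label{lattice}
There is $c\in\R$ such that
\begin{equation}\label{Dn}
\log D_n=cn+2\beta\log(n+1)+O(1).
\end{equation}
Moreover, uniformly in $1\le j<M$,
\begin{equation}\label{Ij}
I(B_1,\dots,B_j;B_{j+1},\dots,B_M)=H\log j+\beta\log\frac{j(M-j)}M+O(1).
\end{equation}
\end{lemma}

\begin{proof}
For $x,y\in\Z$,
\begin{equation}\label{phi}
\E B_xB_y=\frac1{2\pi}\int_{-\pi}^\pi(e^{ix\lambda}-1)(e^{-iy\lambda}-1)\varphi(\lambda)\,\ud\lambda,
\end{equation}
where $\varphi(\lambda)=c_H\sum_{n\in\Z}|\lambda+2\pi n|^{-1-2H}$. The function $b=|1-e^{i\lambda}|^{1+2H}\varphi$ is positive, and smooth away from $0$. Near $0$ it has the form $b_1+|\lambda|^{1+2H}b_2$ with $b_1,b_2$ smooth. So $b$ and $1/b$ satisfy the hypothesis of Proposition \ref{widom}. The increments have symbol $|1-e^{i\lambda}|^{1-2H}b$, which gives \eqref{Dn}.

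The left side of \eqref{Ij} is $\frac12\log(D_jD_{M-j-1}v/D_M)$, where $v$ is the conditional variance of $B_{j+1}$ given the unit increments between $j+1$ and $M$. By \eqref{lnd} and time reversal, $\kappa_H\le v/(j+1)^{2H}\le1$.
\end{proof}

\begin{lemma}\label{screen}
There is $c'\in\R$ with the following property. Let $J$ be an interval of $r$ positive integers. Let $V\subset\Z\setminus J$ contain the set $V_0$ of all integers outside $J$ within distance $r$ of $J$. Then, uniformly in $J$ and $V$,
\[
-\log\det\Cov(B_J\mid B_V)=c'r+2\gamma\log r+O(1).
\]
\end{lemma}

\begin{proof}
Let $w_n$ be the Fourier coefficients of $1/\varphi$. The $k$th derivative of $1/\varphi$ is $O(|\lambda|^{1+2H-k})$. A dyadic decomposition and four integrations by parts give, for $n\neq0$,
\[
|w_n|\le C\sum_{l\ge0}2^{-l(2+2H)}\min\{1,(2^l/|n|)^4\}\le C|n|^{-2-2H}.
\]
Also $\sum_nw_n=0$. Put $\eta_x=\sum_yw_{x-y}B_y$ and $W=(w_{x-y})_{x,y\in J}$. By \eqref{phi}, for $x\in J$ we have $\E\eta_xB_y=\mathbf 1_{x=y}$ and $\E\eta_x\eta_y=w_{x-y}$. Hence in the identity
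\[
B_J=W^{-1}\eta_J-W^{-1}\Big(\sum_{y\notin J}w_{x-y}B_y\Big)_{x\in J}
\]
the first term has covariance $W^{-1}$ and is independent of $B_{\Z\setminus J}$.

Fix $z\in V_0$ adjacent to $J$, and put $\zeta_x=\sum_{y\notin J\cup V_0}w_{x-y}(B_y-B_z)$. Then
\[
W^{-1}\le\Cov(B_J\mid B_V)\le W^{-1}+W^{-1}\Cov(\zeta)W^{-1}.
\]
We have $\E\zeta_x^2\le Cr^{-2-2H}$. The entries of $W^{-1}$ are bounded by $\max_{x\in J}\E(B_x-B_z)^2\le r^{2H}$. Therefore
\[
0\le\log\det\Cov(B_J\mid B_V)+\log\det W\le\tr\big(W^{-1}\Cov(\zeta)\big)\le C.
\]
It remains to apply Proposition \ref{widom} to $W$, with $\alpha=H+\frac12$.
\end{proof}

\begin{mydef}
A \emph{reflection measure} is a finite measure on pairs $(\omega,t)$ with $\omega(t)=0$ that is invariant under $(\omega,t)\mapsto(\cR_t\omega,t)$.
\end{mydef}

The next lemma is the main step towards Theorem \ref{reflection}(i).

\begin{lemma}\label{construct}
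If $\gamma<1$, there is a nonzero reflection measure $\nu$ on $C[0,\infty)\times[1,2]$ whose path marginal has a density $Z\in L^2(\mathsf P)$.
\end{lemma}

\begin{proof}
Let $N=2^K$ with $K\ge5$, and $M=N^2$. Let $P$ be the law of $x=(B_1,\dots,B_M)$ and $A$ its precision matrix. For $N\le j<2N$, let $S_j$ change the signs of the first $j$ coordinates. Let $\mu_j$ be the corresponding cut law, and $L_j=\ud\mu_j/\ud P$. By \eqref{cut} and \eqref{Ij},
\begin{equation}\label{total}
D(\mu_j\|P)=\gamma\log N+O(1).
\end{equation}
All constants below are independent of $N$.

\emph{Step 1: windows.} Say that a pair $j,k\in[N,2N)$ has level $m\in\{1,\dots,K-4\}$ if $2^{-m}N\le|j-k|<2^{1-m}N$. For such $m$, put $r=2^{-m-4}N$ and
\[
J=J(j,m)=\big(r(i-1),\,r(i+2)\big]\cap\Z,\qquad i=\lfloor j/r\rfloor .
\]
The cut after $j$ divides $J$ into intervals $J_-,J_+$ with lengths in $[r,2r]$. If $(j,k)$ has level $m$, then the $3r$-neighbourhood of $J$ lies in $[1,M]$, on one side of the cut after $k$. For given $k$ and $m$, at most $66$ different windows arise in this way. Pairs with $|j-k|<16$ are given level $K-3$, and we put $J(j,K-3)=\emptyset$.

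Fix a pair $(j,k)$ of level $m$, and let $J=J(j,m)$. Equip $\R^J$ with the inner product $\langle y,y'\rangle=y^\top A_Jy'$. Given $x_{J^c}$, the laws of $x_J$ under $P$, $\mu_j$ and $\mu_k$ have the form
\[
\mathcal N(\bar x,A_J^{-1}),\qquad\mathcal N(\bar x+u,\Sigma),\qquad\mathcal N(\bar x+v,A_J^{-1}).
\]
Here $\Sigma\le2A_J^{-1}$ is the covariance of the cut law of $\mathcal N(0,A_J^{-1})$. The vectors $\bar x$, $u=u_{j,m}$ and $v=v_{k,J}$ are linear in $x_{J^c}$. Put $\bar L_{j,m}=\E_P(L_j\mid x_{J^c})$.

\emph{Step 2: entropy bounds.} We claim that
\begin{equation}\label{bounds}
\E_{\mu_j}\log\bar L_{j,m}+\tfrac12\E_{\mu_j}|u|^2\le\gamma m\log2+C,\qquad\E_{\mu_k}|v|^2\le C .
\end{equation}
For $J=\emptyset$ this is \eqref{total}. Otherwise, the chain rule and \eqref{cut} give
\[
D(\mu_j\|P)=\E_{\mu_j}\log\bar L_{j,m}+\frac12\E_{\mu_j}|u|^2+\frac12\log\frac{\det A_{J_-}\det A_{J_+}}{\det A_J}.
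\]
The inverses of $A_J,A_{J_\pm}$ are conditional covariances. So by Lemma \ref{screen} the last term is $\gamma\log r+O(1)$, and the first bound follows from \eqref{total}.

Let $F$ be the side of the cut after $k$ that does not contain $J$. Then $v=A_J^{-1}A_{JF}x_F$, and $x_F$ has covariance $A_F^{-1}$ under $\mu_k$. By \eqref{info},
\[
\E_{\mu_k}|v|^2=\tr(A_J^{-1}A_{JF}A_F^{-1}A_{FJ})\le2I(x_J;x_F\mid x_{(J\cup F)^c}),
\]
with the information computed under $P$. The right side is a difference of two log-determinants covered by Lemma \ref{screen}, so it is bounded.

\emph{Step 3: truncation.} Let $\lambda_i\in(0,2]$ be the eigenvalues of the covariance of $x_{J^c}$ under $\mu_j$, relative to its covariance under $P$. Then
\[
\Var_{\mu_j}\log\bar L_{j,m}=\tfrac12\sum_i(\lambda_i-1)^2\le2\sum_i(\lambda_i-1-\log\lambda_i)=4\E_{\mu_j}\log\bar L_{j,m}\le Cm.
\]
Fix $\gamma'\in(\gamma,1)$. Let $G_j$ be the event that, for every $m$,
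\[
\bar L_{j,m}\le\Lambda2^{\gamma'm},\qquad|u_{j,m}|\le\Lambda m^{2/3},\qquad|v_{j,J(l,m)}|\le\Lambda m^{1/6},
\]
the last for all $l$ such that $(l,j)$ has level $m$. All moments of Gaussian polynomials of degree at most two are comparable. By \eqref{bounds} and Markov's inequality, for large $\Lambda$,
\[
\mu_j(G_j^c)\le C\sum_{m\ge1}\Big(\frac{m^3}{(m+\log\Lambda)^6}+\frac1{\Lambda^{12}m^2}\Big).
\]
Fix $\Lambda$ so that this is at most $\frac14$. Then $G_j'=G_j\cap S_jG_j$ has $\mu_j(G_j')\ge\frac12$.

\emph{Step 4: the second moment.} For a pair of level $m$, the conditional laws in Step 1 give
\begin{align*}
\E_P(L_jL_k\mid x_{J^c})
&=\bar L_{j,m}\,\E_P(L_k\mid x_{J^c})\;\E_{\mu_j}\big(e^{\langle v,x_J-\bar x\rangle-|v|^2/2}\,\big|\,x_{J^c}\big)\\
&\le\bar L_{j,m}\,\E_P(L_k\mid x_{J^c})\,e^{\langle u,v\rangle+|v|^2/2}.
\end{align*}
The bounds on $\bar L_{j,m}$, $u$ and $v$ imposed by $G_j\cap G_k$ depend only on $x_{J^c}$. Hence
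\[
\E_P(L_jL_k\mathbf 1_{G_j\cap G_k})\le\Lambda2^{\gamma'm}\exp(2\Lambda^2m^{5/6}).
\]
There are at most $C2^{-m}N^2$ pairs of level $m$, and $\gamma'<1$. So $Z_N=N^{-1}\sum_jL_j\mathbf 1_{G_j'}$ satisfies $\E_PZ_N\ge\frac12$ and $\E_PZ_N^2\le C$.

\emph{Step 5: the limit.} The measure $N^{-1}\sum_j(\mathbf 1_{G_j'}\mu_j)\otimes\delta_j$ is invariant under $(x,j)\mapsto(S_jx,j)$ and has first marginal $Z_NP$. Let $\omega_N(x)$ be the polygonal path through $(0,0)$ and the points $(i/N,N^{-H}x_i)$, constant after time $N$. Under $P$ it converges in law to $B$.

By the Cauchy--Schwarz inequality, the images of our measures under $(x,j)\mapsto(\omega_N(x),\omega_N(S_jx),j/N)$ are tight. Take a subsequential limit, with coordinates $(\omega,\omega',t)$. It has mass at least $\frac12$ and is symmetric in $\omega,\omega'$. Almost everywhere, $\omega'=-\omega$ before $t$ and $\omega'=\omega$ after $t$. Continuity forces $\omega(t)=0$. Finally, the integral of any bounded continuous $\psi(\omega)$ is at most $C\|\psi\|_{L^2(\mathsf P)}$, so the path marginal has a square integrable density.
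\end{proof}

We denote by $\nu_\delta$ the image of $\nu$ under $(\omega,t)\mapsto(\delta^H\omega(\cdot/\delta),\delta t)$. It is a reflection measure, and its density $Z_\delta$ has the same $L^2$ norm as $Z$.

\begin{proof}[\textbf{Proof of Theorem \ref{reflection}}]
(i) Let $O\subset C[0,T]$ be measurable with $\mathsf P(O)>0$. We first show that
\begin{equation}\label{both}
\nu_\delta(\omega\in O,\ \cR_t\omega\in O)>0\quad\text{for small }\delta,
\end{equation}
where paths are restricted to $[0,T]$. Scaling of $B$ acts as the shift on the stationary Gaussian process $U^+$, which is mixing. So $\nu_\delta(\omega\in O)\to\mathsf P(O)\int Z\,\ud\mathsf P>0$ as $\delta\to0$. For bounded Lipschitz $\psi$,
\[
\int|\mathbf 1_O(\omega)-\mathbf 1_O(\cR_t\omega)|\,\ud\nu_\delta\le2\|Z\|_2\|\mathbf 1_O-\psi\|_2+\int|\psi(\omega)-\psi(\cR_t\omega)|\,\ud\nu_\delta .
\]
The first term can be made arbitrarily small. The second tends to $0$ with $\delta$, because the reflected arc shrinks uniformly to zero. This proves \eqref{both}.

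Let $Q$ be the law of $X$. Consider reflection measures on $C[0,T]\times(0,T)$ with path marginal at most $Q$. Starting from zero, add reflection measures one after another, keeping the sum in this class and adding each time at least half of the supremum of the admissible masses. The limit $\pi$ belongs to the class, and nothing can be added to it.

Write the path marginal of $\pi$ as $(1-g)Q$, and suppose that $O=\{g>0\}$ is not null. By \eqref{both}, there is a nonzero reflection measure $\nu'$ on $C[0,T]\times(0,T)$, carried by $\{\omega\in O,\ \cR_t\omega\in O\}$, with path marginal $hQ$ for some $h$. Then
\[
\min\Big\{\frac g{1+h}(\omega),\ \frac g{1+h}(\cR_t\omega)\Big\}\,\nu'(\ud\omega,\ud t)
\]
is a nonzero reflection measure with path marginal at most $gQ$. This is a contradiction. So $\pi$ has path marginal $Q$, and we take $(X,\tau)$ with law $\pi$.

(ii) By scaling we may take $T=1$. Put $X'=\cR_\tau X$. Restrict to the event on which the $\mathsf P$-densities of the two laws, evaluated at $X$ and $X'$ respectively, are at most $\Lambda$. These events increase to a set of full probability, and on each of them both marginals are at most $\Lambda\mathsf P$.

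Fix $0<a<b<1$. Let $x,x'$ be the samples of $X,X'$ at $1/N,\dots,1$, and let $p$ be the density of the same sample of $B$. If $j=\lfloor N\tau\rfloor$, then $x'=S_jx$, so one of $x,x'$ lies in $\{p\circ S_j\ge p\}$. By \eqref{bhat} and \eqref{Ij}, the restricted probability of $\{a<\tau<b\}$ is at most
\begin{equation}\label{first}
C\Lambda N^{1-\gamma}\max_{aN-1\le j\le bN}\E\exp\Big(-\Big|\sum_i\rho_{i,j}\,\xi_i\xi_i'\Big|\Big),
\end{equation}
where $\rho_{i,j}$ are the canonical correlations across the cut after $j$. This tends to $0$ if $\gamma>1$.

Let $\gamma=1$. By \eqref{Dn}, the information between the first $j$ and the last $N-j$ increments is $\beta\log N+O(1)$. Their canonical correlations are at most $|\cos\pi H|<1$. So by \eqref{info} the sum of their squares tends to infinity, uniformly in $j$. Such a sum increases with the two spaces, and drops by at most $1$ when a generator is removed. All but one of the last $N-j$ increments lie in the span of $x_{j+1},\dots,x_N$. Hence $\sum_i\rho_{i,j}^2\to\infty$ uniformly in $j$. As $\rho_{i,j}\le1$, the Berry--Esseen theorem shows that the maximum in \eqref{first} tends to $0$.
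\end{proof}

For an arbitrary sign pattern we shall locate one change of sign by bisection. The pattern is then known only at the bisection points, and we must bound the information lost by sampling. Define
\begin{equation}\label{ell}
\begin{aligned}
(\ell_1,\dots,\ell_8)&=(0.0015,\ 0.006,\ 0.018,\ 0.044,\ 0.093,\ 0.171,\ 0.288,\ 0.451),\\
\ell_{k+8}&=\ell_k+\ell_8+\log2\qquad(k\ge1).
\end{aligned}
\end{equation}

\begin{lemma}\label{sampling}
Let $0.94\le H<1$ and $0<x_0<\dots<x_m$. Let $\cL$ be the Gaussian space of all increments of $B$ in $[x_0,x_m]$, and let $E\subset\cL$ be spanned by the variables $B_{x_i}-B_{x_{i-1}}$. If $x_{i-1}/(x_i-x_{i-1})\ge2^{-k_i}$ with integers $k_i\ge1$, then
\[
I(\cL;\cH_-\mid E)\le C+\sum_{i=1}^m\ell_{k_i},
\]
where $C$ depends only on $H$.
\end{lemma}

The proof is in the appendix.

\begin{proof}[\textbf{Proof of Theorem \ref{recovery}}]
(i) Take $X'=\cR_\tau X$ from Theorem \ref{reflection}(i). Then $|X'|=|X|$, and $X'\ne\pm X$ because $X$ vanishes on no interval. The events $\{F(|X|)=\pm X\}$ and $\{F(|X'|)=\pm X'\}$ are almost surely disjoint and have equal probability.

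(ii) Let $\omega,\omega'$ both have law $\mathsf P$, with $|\omega|=|\omega'|$. We prove that $\omega'=\pm\omega$ almost surely. Applied to two copies that are conditionally independent given the modulus, this shows that the conditional law is carried by a pair of opposite paths. That provides $F$, which then works for every equivalent law.

Put $\sigma=\omega'/\omega$, which is almost surely defined at any given positive time. It suffices to show that $\PP(\sigma(a)\ne\sigma(b))=0$ for fixed $0<a<b\le T$.

\emph{Step 1: bisection.} Let $J$ be one of the $2^n$ dyadic subintervals of $[a,b]$ of generation $n$. Let $[a_i,b_i]$, $0\le i\le n$, be its ancestors, with $[a_n,b_n]=J$. Let $E_-$ be spanned by the increments of $B$ between the points $a_i$, and $E_+$ by the increments between the points $b_i$. Put $I_J=I(E_-;E_+)$. Let $\mathcal B_J$ be the event $\{p\circ S\ge p\}$ of \eqref{bhat} for these two families of increments, so that $\mathsf P(\mathcal B_J)\le e^{-I_J}$.

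If $\sigma(a)\ne\sigma(b)$, bisection yields for each $n$ an interval $J$ with $\sigma(a_i)=\sigma(a)$ and $\sigma(b_i)=\sigma(b)$ for all $i$. The sampled increments of the two paths then differ by $\pm S$, so one of the paths lies in $\mathcal B_J$. Both paths have a zero in $J$. So for any $H'<H$ and all large $n$, H\"older continuity gives $|\omega(a_n)|\le2^{-nH'}$.

By \eqref{lnd}, $B_a$ has positive conditional variance given the increments in $[a,b]$. Therefore
\[
\mathsf P\big(\mathcal B_J,\ |\omega(a_n)|\le2^{-nH'}\big)\le C2^{-nH'}e^{-I_J}.
\]
It is thus enough to prove that $s_n=2^{-nH}\sum_Je^{-I_J}$ decays exponentially.

\emph{Step 2: a lower bound for $I_J$.} Encode $J$ by its $n$ left or right moves. Let $k_0,k_1,\dots,k_h$ be the lengths of the successive maximal runs of equal moves. Let $\cL_-$ and $\cL_+$ be the spaces of all increments in $[a,a_n]$ and in $[b_n,b]$.

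Suppose that $J$ is the $(i+1)$th interval from the left. By \eqref{Dn}, the first $i+1$ increments of generation $n$ and the remaining ones have mutual information
\[
\beta\log\frac{(i+1)(2^n-i)}{2^n}+O(1)\ge\beta(n-k_0)\log2-C .
\]
By the correlation bound of Proposition \ref{spectral}, conditioning on increments from one side of a point multiplies variances on the other side by at least $\sin^2\pi H$. So deleting the increment over $J$ costs at most $-\log\sin\pi H$, and $I(\cL_-;\cL_+)\ge\beta(n-k_0)\log2-C$.

Move the origin of the increments to the midpoint of $J$. By the chain rule,
\[
I(\cL_-;\cL_+)-I_J\le I(\cL_-;\cH_+\mid E_-)+I(\cL_+;\cH_-\mid E_+).
\]
Lemma \ref{sampling} and its mirror image apply to the two terms. The gaps between sample points are the $n$ halves discarded in the bisection. Consider the distance of such a half from the origin, divided by its length. This ratio is at least $\frac12$ if the next move is in the same direction, or if there is no next move. It is at least $2^{-k-1}$ if a maximal run of $k$ opposite moves follows. Hence
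\[
I_J\ge\beta(n-k_0)\log2-n\ell_1-\sum_{j=1}^h(\ell_{k_j+1}-\ell_1)-C .
\]

\emph{Step 3: summation.} With $z=2^{-\gamma}e^{\ell_1}$ we obtain
\[
2^{-nH}e^{-I_J}\le C\,(2^{-H}e^{\ell_1})^{k_0}\prod_{j=1}^hz^{k_j}e^{\ell_{k_j+1}-\ell_1}.
\]
Here $2^{-H}e^{\ell_1}<1$. Since $H\ge0.94$, we have $\gamma\ge1.0368$ and $z\le0.4882$. By \eqref{ell},
\[
\sum_{k\ge1}z^ke^{\ell_{k+1}-\ell_1}
=e^{-\ell_1}\frac{\sum_{k=1}^8z^{k-1}e^{\ell_k}}{1-2e^{\ell_8}z^8}-1
\le\frac{1.981}{1.0015\cdot0.9898}-1<0.999 .
\]
The run lengths and the first move determine $J$. Summing over them shows that $\sum_nq^ns_n<\infty$ for some $q>1$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{suff}}]
Let $P_\theta$ be the law of the solution of \eqref{langevin}. These laws are equivalent. So $|X|$ is sufficient if and only if every $\Phi_\theta=\log(\ud P_\theta/\ud P_1)$ has a version depending only on $|\omega|$. For $H=\frac12$ this holds by the formulas of Girsanov and It\^o. For $H\ge0.94$ it holds by Theorem \ref{recovery}(ii), since $\Phi_\theta$ is even.

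Now let $H<H_*$, and suppose that $|X|$ is sufficient. Let $\langle\cdot,\cdot\rangle_Y$ be the Cameron--Martin inner product of $Y$ on $[0,T]$, and put $\cV g=\int_0^\cdot g$. The Cameron--Martin inner product of $P_\theta$ is
\[
\mathcal E_\theta(g,h)=\langle g+\theta\cV g,\ h+\theta\cV h\rangle_Y .
\]
For $g,h\in C_c^\infty(0,T)$, the Cameron--Martin formula gives, $\mathsf P$-almost surely,
\begin{equation}\label{second}
\Phi_\theta(\omega+g+h)-\Phi_\theta(\omega+g)-\Phi_\theta(\omega+h)+\Phi_\theta(\omega)=(\mathcal E_1-\mathcal E_\theta)(g,h).
\end{equation}

Let the support of $g$ lie strictly to the left of that of $h$. Some $\nu_\delta$ charges the times $t$ between the supports. For such $(\omega,t)$ and $\epsilon,\epsilon'\in\{0,1\}$, the paths $\omega+\epsilon g+\epsilon'h$ and $\cR_t\omega-\epsilon g+\epsilon'h$ have the same modulus. Both $\omega$ and $\cR_t\omega$ have absolutely continuous marginals. So \eqref{second} applies to $(\omega,g,h)$ and to $(\cR_t\omega,-g,h)$, with equal left sides and opposite right sides. Thus $\mathcal E_\theta(g,h)$ does not depend on $\theta$, and $\langle\cV g,\cV h\rangle_Y=0$. Replacing $g,h$ by their derivatives gives $\langle g,h\rangle_Y=0$.

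Take smooth nonzero $g,h\ge0$ supported in $(-2,-1)$ and $(1,2)$. Put $g_\delta=\delta^Hg((\cdot-T/2)/\delta)$, and define $h_\delta$ likewise. As $\delta\to0$, these functions are bounded in the Cameron--Martin space and tend to $0$ pointwise, hence weakly. By Proposition \ref{equiv} and the Feldman--H\'ajek theorem, the inner products of $Y$ and $B$ differ by a compact form. So $\langle g_\delta,h_\delta\rangle_B\to0$.

By scaling and stationarity of increments, $\langle g_\delta,h_\delta\rangle_B$ is the Cameron--Martin product of $g$ and $h$ for $B$ on $[-T/(2\delta),T/(2\delta)]$. It converges to the product on the whole line,
\[
\frac1{2\pi c_H}\int_\R|\lambda|^{1+2H}\,\hat g(\lambda)\overline{\hat h(\lambda)}\,\ud\lambda=c\iint\frac{g(x)h(y)}{|x-y|^{2+2H}}\,\ud x\,\ud y .
\]
The constant $c$ vanishes only if $1+2H$ is an even integer. Hence $H=\frac12$.
\end{proof}

\section{Appendix}

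\begin{proof}[\textbf{Proof of Proposition \ref{spectral}}]
Euler's beta integral gives, for $a>0$,
\begin{equation}\label{euler}
\int_\R e^{i\lambda u}\big(2\cosh\tfrac u2\big)^{-2a}\,\ud u=\frac{|\Gamma(a+i\lambda)|^2}{\Gamma(2a)}.
\end{equation}
For $a<\frac12$ it also shows that replacing $\cosh$ by $|\sinh|$ multiplies the right side by $\cosh(\pi\lambda)/\cos(\pi a)$.

Let $H>\frac12$. The noises $\dot U^\pm+HU^\pm$ have covariance $H(2H-1)|2\sinh\frac u2|^{2H-2}$ and cross-covariance $H(2H-1)(2\cosh\frac u2)^{2H-2}$. Taking $a=1-H$ gives both formulas. The formula for $f$ extends to all $H\in(0,1)$ by analyticity in $H$, since the covariance of $U^\pm$ is $\cosh(Hu)-\frac12|2\sinh\frac u2|^{2H}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{equiv}}]
The noises $\dot B$ and $\dot Y$ have spectral densities $g_0(\lambda)=c_H|\lambda|^{1-2H}$ and $g(\lambda)=H^{2H+1}(1+\lambda^2)f(H\lambda)$. By Stirling's formula, $g/g_0=1+O(\lambda^{-2})$ at infinity.

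Let $h$ be a step function on $[0,T]$, and let $\chi\in C_c^\infty(\R)$ equal $1$ there. From $\hat h=\hat h*\hat\chi/2\pi$ and the Cauchy--Schwarz inequality,
\[
|\hat h(\lambda)|^2\le C(1+|\lambda|)^{2H-1}\int|\hat h|^2g_0 .
\]
So, relative to $\int|\hat h|^2g_0$, the form $\int|\hat h|^2(g-g_0)$ has trace norm at most $C\int(1+|\lambda|)^{2H-1}|g-g_0|\,\ud\lambda<\infty$. The form $\int|\hat h|^2g$ is nondegenerate because $g>0$. By the Feldman--H\'ajek theorem, $Y$ and $B$ have equivalent laws.

The solution map of the Langevin equation carries these laws to those of the Ornstein--Uhlenbeck processes of the second and first kind. The latter is equivalent to $\mathsf P$ for every $H$, by the fractional Girsanov theorem; see \cite{kl,hs}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{sampling}}]
Put $\varepsilon=2-2H$. For $0<t<1$ we have $(1-t)^{1-\varepsilon}\le1-(1-\varepsilon)t$, so
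\begin{equation}\label{vt}
\begin{aligned}
v(t):=\Var(B_t-tB_1)&=(1-t)t^{2H}+t(1-t)^{2H}-t(1-t)\\
&\le(1-t)t^{2H}\big(1-(1-\varepsilon)t^\varepsilon\big)\\
&\le\varepsilon(1-t)t^{2H}(1-\log t).
\end{aligned}
\end{equation}

\emph{Step 1: long gaps.} Suppose that the gap $[p,q]=[x_{i-1},x_i]$ has $k_i>8$. Add the sample point $p+t(q-p)$, with $t=2^{-8}$. The two new gaps admit the indices $k_i-8$ and $8$. Note that $\kappa_H/\varepsilon\ge\Gamma(0.56)/\Gamma(1.5)>1.7$. By the chain rule, \eqref{lnd} and \eqref{vt}, adding the point decreases $I(\cL;\cH_-\mid E)$ by at most
\[
\frac12\log\frac{v(t)}{\kappa_Ht^{2H}(1-t)^{2H}}\le\frac12\log\frac{1+8\log2}{1.7(1-2^{-8})}<\log2 .
\]
In view of \eqref{ell}, we may therefore assume that every $k_i\le8$.

\emph{Step 2: a quadratic bound.} Put
\[
\mathfrak m(\lambda)=\frac{\varrho(\lambda)^2}{(1-\varrho(\lambda)^2)f(\lambda)}=\frac{\cos^2\pi H}{\pi c_H}\,\frac{|\Gamma(1+H+i\lambda)|^2}{\cosh\pi\lambda}.
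\]
By \eqref{euler} with $a=1+H$ and $a=\frac12$, this is the Fourier transform of a convolution $\mathfrak k$ of two positive functions, and
\begin{equation}\label{k0}
0\le\mathfrak k(u)\le\mathfrak k(0)=\frac{\cos^2\pi H}{\pi^2\sin\pi H}\cdot\frac{\Gamma(H+\frac32)^2}{(2H+2)\Gamma(2H+1)}.
\end{equation}
For $\phi\in L^2(\R)$, let $\cQ(\phi)=\iint\mathfrak k(u-u')\phi(u)\phi(u')\,\ud u\,\ud u'$.

Let $\tilde B$ be the linear interpolation of the values $B_{x_i}-B_{x_0}$ on $[x_0,x_m]$, extended by $0$. Write $\Pi$ for orthogonal projections, and put
\[
\Delta(u)=e^{-Hu}\big(\Pi_\cL B_{e^u}-\tilde B_{e^u}\big).
\]
Step 3 shows that $\Delta$ is square integrable. We claim that
\begin{equation}\label{quad}
I(\cL;\cH_-\mid E)\le\tfrac12\E\cQ(\Delta).
\end{equation}

In a finite-dimensional subspace of $\cH_-$, choose a basis $z=(z_j)$ whose residuals $z_j-\Pi_{\cH_+}z_j$ are orthonormal. Then $\Cov(z\mid\cL)$ is at least the identity, so
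\[
I(\cL;z\mid E)=\frac12\log\frac{\det\Cov(z\mid E)}{\det\Cov(z\mid\cL)}\le\frac12\sum_j\E\big((\Pi_\cL-\Pi_E)z_j\big)^2 .
\]
Let $\zeta_j\in L^2(f)$ be the spectral representative of $z_j$. The functions $\psi_j=\zeta_j\sqrt{(1-\varrho^2)f}$ are orthonormal in $L^2(\ud\lambda/2\pi)$. Moreover $\Pi_{\cH_+}z_j=\int g_j(u)U_u^+\,\ud u$, with $\hat g_j=\varrho\zeta_j=\sqrt{\mathfrak m}\,\psi_j$. As $\tilde B$ takes values in $E$,
\[
(\Pi_\cL-\Pi_E)z_j=(1-\Pi_E)\int g_j(u)\Delta(u)\,\ud u .
\]
Bessel's inequality gives $\sum_j(\int g_j\Delta)^2\le\cQ(\Delta)$, and \eqref{quad} follows.

\emph{Step 3: boundary terms.} Put $x=e^u$ and write $\Delta=\Delta_0+\Delta_1$. Here $\Delta_0=x^{-H}(B_x-B_{x_0}-\tilde B_x)$ on $[x_0,x_m]$, and $\Delta_0=0$ elsewhere. On $[x_0,x_m]$ we have $\E\Delta_1^2\le(x_0/x)^{2H}$.

The Volterra kernel of $B$ satisfies $0\le K_H(x,s)\le Cs^{1/2-H}x^{2H-1}$; see the formula in \cite[Section 2.2]{am}. For $x>x_m$ this gives
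\[
\E\Delta_1^2\le x^{-2H}\int_0^{x_m}K_H(x,s)^2\,\ud s\le C(x_m/x)^{\varepsilon}.
\]
Since $U^+$ is reversible, also $\E\Delta_1^2\le C(x/x_0)^\varepsilon$ for $x<x_0$. Thus $\E\int\Delta_1^2\,\ud u\le C$. As $\mathfrak m$ is bounded,
\begin{equation}\label{split}
\E\cQ(\Delta)\le1.001\,\E\cQ(\Delta_0)+C .
\end{equation}

\emph{Step 4: interpolation errors.} The error at a point of a gap is the integral of $B$ against $-G''$, where $G\ge0$ is a tent function supported by that gap. The covariance of two errors in different gaps is therefore
\[
-H(2H-1)(2H-2)(2H-3)\iint G_1(x)G_2(y)|x-y|^{2H-4}\,\ud x\,\ud y\le0 .
\]
Since $\mathfrak k\ge0$, such pairs may be dropped from $\E\cQ(\Delta_0)$. Within a gap, use $\mathfrak k\le\mathfrak k(0)$, the Cauchy--Schwarz inequality and \eqref{vt}. This gives
\[
\E\cQ(\Delta_0)\le\mathfrak k(0)\sum_i\Big(\int_0^1\frac{\sqrt{v(t)}\,\ud t}{(t+2^{-k_i})^{1+H}}\Big)^2\le\varepsilon\,\mathfrak k(0)\sum_i\phi_{k_i}^2,
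\]
where
\[
\phi_k=\int_0^1\sqrt{(1-t)(1-\log t)}\,\Big(1+\frac{2^{-k}}t\Big)^{-1.94}\frac{\ud t}t .
\]
Numerical integration gives
\[
\begin{array}{c|cccccccc}
k&1&2&3&4&5&6&7&8\\\hline
\phi_k\le&0.43&0.86&1.52&2.40&3.48&4.74&6.15&7.70
\end{array}
\]

Finally, $(1-H)\cos^2\pi H/\sin\pi H\le1/\pi$. The second factor in \eqref{k0} decreases on $(\frac12,1)$, and is less than $0.234$ at $H=0.94$. Hence $1.001\cdot\frac12\varepsilon\,\mathfrak k(0)\le0.0076$. Since $0.0076\,\phi_k^2\le\ell_k$ for $1\le k\le8$, the lemma follows from \eqref{quad} and \eqref{split}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{am} E. Azmoodeh and J. I. Morlanes, Drift parameter estimation for fractional Ornstein--Uhlenbeck process of the second kind, \emph{Statistics} 49 (2015), 1--18.
\bibitem{av} E. Azmoodeh and L. Viitasaari, Parameter estimation based on discrete observations of fractional Ornstein--Uhlenbeck process of the second kind, \emph{Stat. Inference Stoch. Process.} 18 (2015), 205--227.
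\bibitem{bn} F. Baudoin and D. Nualart, Equivalence of Volterra processes, \emph{Stochastic Process. Appl.} 107 (2003), 327--350.
\bibitem{be} N. Berestycki, An elementary approach to Gaussian multiplicative chaos, \emph{Electron. Commun. Probab.} 22 (2017), no. 27.
\bibitem{dm} B. Davis and I. Monroe, Randomly started signals with white noise, \emph{Ann. Probab.} 12 (1984), 922--925.
\bibitem{dz} L. Decreusefond and G. Z\'emor, On the error-correcting capabilities of cycle codes of graphs, \emph{Combin. Probab. Comput.} 6 (1997), 27--38.
\bibitem{hs} X. Han and A. Schied, A criterion for absolute continuity relative to the law of fractional Brownian motion, \emph{Electron. Commun. Probab.} 29 (2024), no. 80.
\bibitem{hn} Y. Hu and D. Nualart, Parameter estimation for fractional Ornstein--Uhlenbeck processes, \emph{Statist. Probab. Lett.} 80 (2010), 1030--1038.
\bibitem{ks} T. Kaarakka and P. Salminen, On fractional Ornstein--Uhlenbeck processes, \emph{Commun. Stoch. Anal.} 5 (2011), 121--133.
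\bibitem{kl} M. L. Kleptsyna and A. Le Breton, Statistical analysis of the fractional Ornstein--Uhlenbeck type process, \emph{Stat. Inference Stoch. Process.} 5 (2002), 229--248.
\bibitem{ns} I. Norros and E. Saksman, Local independence of fractional Brownian motion, \emph{Stochastic Process. Appl.} 119 (2009), 3155--3172.
\bibitem{np} C. J. Nuzman and H. V. Poor, Linear estimation of self-similar processes via Lamperti's transformation, \emph{J. Appl. Probab.} 37 (2000), 429--452.
\bibitem{pi} J. Picard, Representation formulae for the fractional Brownian motion, \emph{S\'eminaire de Probabilit\'es XLIII}, Lecture Notes in Math. 2006, Springer, 2011, 3--70.
\bibitem{vz} H. van Zanten, When is a linear combination of independent fBm's equivalent to a single fBm?, \emph{Stochastic Process. Appl.} 117 (2007), 57--70.
\bibitem{wi} H. Widom, Toeplitz determinants with singular generating functions, \emph{Amer. J. Math.} 95 (1973), 333--383.
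\end{thebibliography}

\end{document}
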